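# Methods to generate high-dimensional binary data with non-negative partial correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation studies often require binary vectors with given marginal probabilities and a given correlation matrix. Jiang, Song, Hou and Zhao (2020) showed that the pairwise Prentice constraints suffice for non-negative exchangeable and decaying-product correlations. Both structures have non-negative partial correlations. We treat every positive definite correlation matrix with this property, which includes nested, tree and conditional autoregressive models. With equal probabilities, every such $m\times m$ matrix is attained exactly, in $O(m)$ operations per vector after preprocessing. With unequal probabilities the Prentice constraints are not sufficient, but we prove that they become sufficient after a logarithmic shrinkage. Let $\Lambda$ be the largest eigenvalue. If all probabilities lie on the same side of $1/2$, it is enough to divide the correlations by $512(1+\log\Lambda)^2$, whatever the dimension and however unequal the probabilities are. For arbitrary probabilities, $512(1+\log\Lambda)(1+\log m)$ is enough. The shrunken correlations are attained exactly, in $O(m\log m)$ expected operations per vector after polynomial preprocessing. For general non-negative correlation matrices, a divisor of order $m$ can be necessary.

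## 1 Introduction

Correlated binary outcomes occur in longitudinal trials, disease maps and genetic studies. Their marginal probabilities may differ by orders of magnitude, as when rare and common variants are recorded together. To simulate them, one needs to know that a law with the specified moments exists and to sample from it quickly. Existence is NP-complete to decide in general (Pitowsky 1991), so guarantees must rely on some structure.

Several general methods are available.

- Emrich and Piedmonte (1991) threshold a Gaussian vector.
- Park, Park and Shin (1996) threshold sums of shared Poisson variables.
- Qaqish (2003) generates the coordinates in sequence with linear conditional means, and Schäfer (2011) uses nonlinear ones.
- Linear programming over the joint probability table is exact (Huber and Marić 2017; Wong and Ben Chaouch 2026).

The first three approaches can fail on feasible inputs, and the full table has exponential size.

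Lunn and Davies (1998) gave linear-time methods for special structures with equal probabilities. Jiang et al. (2020) extended them to unequal probabilities. They proved that the necessary pairwise bounds of Prentice (1988) are sufficient for non-negative exchangeable and decaying-product correlations. This is not true of all structures (Chaganty and Joe 2006), which raises the question of how far such a result can reach.

We consider all positive definite correlation matrices $R$ whose inverse has non-positive off-diagonal entries, and call them *attractive*. They are the inverse M-matrices with unit diagonal, or equivalently the correlation matrices of totally positive Gaussian vectors (Karlin and Rinott 1983). The class has $m(m-1)/2$ free parameters. It contains both structures above, all subvectors of Gaussian tree models with positive edge correlations, and conditional autoregressions with non-negative weights on any graph (Besag 1974).

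Write $R_\lambda=\lambda R+(1-\lambda)I$, and let $\Lambda$ be the largest eigenvalue of $R$. For attractive $R$ we prove the following.

1. With equal probabilities, $R$ itself can be generated (Theorem 2.3).
2. With any probabilities satisfying the Prentice constraints, $R_\lambda$ can be generated for
$$
0\le\lambda\le \frac{1}{512(1+\log\Lambda)(1+\log\Gamma)}. \tag{1}
$$
Here $\Gamma=\Lambda$ if the probabilities are all at most $1/2$ or all at least $1/2$, and $\Gamma=m$ otherwise (Theorem 2.8).

The second statement is the main result. When $\Lambda$ is bounded and the probabilities are at most $1/2$, it shows that pairwise checks determine feasibility up to a constant factor in every dimension. Section 3 shows that three standard generators have no such guarantee.

The first result uses Qaqish's family. The new point is that a valid ordering always exists and can be found greedily. The closest result we know concerns the signs of an attractive Gaussian vector, which form a randomly coloured partition (Lupu 2016; Forsström and Steif 2020). That construction gives the correlations $(2/\pi)\arcsin r_{ij}$ instead of $r_{ij}$. The second result borrows shared Poisson variables from Park et al. It adds a bound on Cholesky factors in random order and an exact correction for the nonlinearity.

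## 2 Models and algorithms

Throughout, $m\ge2$, $0<p_i<1$, $R=(r_{ij})$, and logarithms are natural. Put
$$
q_i=1-p_i,\qquad \sigma_i=\sqrt{p_iq_i},\qquad u_i=\sqrt{p_i/q_i}.
$$
Then $\sigma_iu_i=p_i$ and $\sigma_i/u_i=q_i$. We write $u=(u_i)$ and $u^{-1}=(1/u_i)$. Inequalities between vectors are entrywise. All random choices in the algorithms are independent unless stated otherwise.

### 2.1 Natural restrictions and attractive matrices

For non-negative correlations, the Prentice constraints are
$$
r_{ij}\le U_{ij}:=\min\{u_i/u_j,\;u_j/u_i\}. \tag{2}
$$
If $p_i\le p_j$, this says that $\operatorname{Cov}(X_i,X_j)\le p_iq_j$, and equality forces $X_i\le X_j$. In particular, (2) implies
$$
r_{ij}\sigma_i\le\sigma_j\quad\text{for all }i,j. \tag{3}
$$

For index sets $S$ and $A$, define
$$
M_S=(R_{SS})^{-1},\qquad R^A=R-R_{\cdot A}R_{AA}^{-1}R_{A\cdot}.
$$
Thus $R^A$ is the residual covariance after linear regression on the coordinates in $A$. Its rows indexed by $A$ vanish. A vector multiplied by $M_S$ is first restricted to $S$. We need the following standard facts.

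**Lemma 2.1.** *Let $R$ be attractive.*

*(a) Every $M_S$ has non-positive off-diagonal entries. For distinct $j,k\in S$ and any vector $x$,*
$$
(M_{S\setminus k}\,x)_j=(M_Sx)_j-\frac{(M_S)_{jk}}{(M_S)_{kk}}(M_Sx)_k. \tag{4}
$$

*(b) If $k\notin A$, then $0\le R^A_{jk}/R^A_{kk}\le r_{jk}$ for every $j$.*

*Proof.* The entries of $M_{S\setminus k}$ are $(M_S)_{jl}-(M_S)_{jk}(M_S)_{kl}/(M_S)_{kk}$. This gives (4), and the sign statement follows by induction.

For (b), first take $j\notin A\cup\{k\}$ and let $S=A\cup\{k,j\}$. The coefficients in the regression of coordinate $j$ on $A\cup\{k\}$ are $c_l=-(M_S)_{jl}/(M_S)_{jj}\ge0$, and $c_k=R^A_{jk}/R^A_{kk}$. The case $A=\emptyset$ shows that all entries of $R$ are non-negative. The normal equations then give $r_{jk}=\sum_lc_lr_{lk}\ge c_k$. For $j\in A$ the ratio is $0$, and for $j=k$ it is $1$. ∎

### 2.2 Generation without shrinkage

In the autoregressive method of Lunn and Davies, each coordinate either copies its predecessor or is drawn afresh. We let it copy a randomly chosen earlier coordinate, with regression coefficients as the copying probabilities. The order matters, and we build it from the last coordinate backwards. Call $k\in S$ *removable from $S$* if
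$$
(M_Su)_k\ge0\quad\text{and}\quad (M_Su^{-1})_k\ge0 .
$$

> **Algorithm 1.** Generate binary data by copying.
>
> **Input:** probabilities $p_1,\dots,p_m$ and an attractive matrix $R$.
> **Output:** $X_1,\dots,X_m$, or a report of failure.
>
> 1. Set $S=\{1,\dots,m\}$.
> 2. While $S\neq\emptyset$, choose a removable $k$, and report failure if there is none. Record
> $$\beta_{kj}=-\frac{\sigma_k(M_S)_{kj}}{\sigma_j(M_S)_{kk}}\quad (j\in S\setminus k),\qquad \alpha_k=p_k-\sum_j\beta_{kj}p_j,\qquad \alpha_k'=q_k-\sum_j\beta_{kj}q_j,$$
> and delete $k$ from $S$.
> 3. In the reverse order of deletion, set $X_k$ equal to $X_j$ with probability $\beta_{kj}$, to $1$ with probability $\alpha_k$, and to $0$ with probability $\alpha_k'$.

We first check the output and then give conditions for success.

**Theorem 2.2.** *If Algorithm 1 does not report failure, its output has marginal probabilities $p_1,\dots,p_m$ and correlation matrix $R$.*

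*Proof.* Lemma 2.1 gives $\beta_{kj}\ge0$. By removability,
$$
\alpha_k=\sigma_k\frac{(M_Su)_k}{(M_S)_{kk}}\ge0,\qquad \alpha'_k=\sigma_k\frac{(M_Su^{-1})_k}{(M_S)_{kk}}\ge0.
$$
Also $\alpha_k+\alpha'_k+\sum_j\beta_{kj}=1$, so Step 3 is well defined.

Suppose the coordinates in $S\setminus k$ have the required moments. Then $EX_k=\alpha_k+\sum_j\beta_{kj}p_j=p_k$, so $X_k$ has variance $\sigma_k^2$. For $l\in S\setminus k$, the identity $(M_SR_{SS})_{kl}=0$ gives
$$
\operatorname{Cov}(X_k,X_l)=\sum_j\beta_{kj}\sigma_j\sigma_lr_{jl}=\sigma_k\sigma_lr_{kl}.
$$
The result follows by induction. ∎

**Theorem 2.3.** *Let $R$ be attractive. Algorithm 1 succeeds, whichever removable indices it chooses, in each of these cases:*

*(i) all $p_i$ are equal;*

*(ii) $R^{-1}u\ge0$ or $R^{-1}u^{-1}\ge0$;*

*(iii) for some ordering, Qaqish's linear conditional means lie in $[0,1]$ for all binary values of the earlier coordinates.*

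*Proof.* If $x$ has positive entries, then $x'M_Sx>0$ implies that $(M_Sx)_k>0$ for some $k\in S$. In case (i), $u$ and $u^{-1}$ are proportional, so this supplies a removable index at every step.

In case (ii), suppose $R^{-1}u\ge0$. By (4), $M_Su\ge0$ for every $S$. Taking $x=u^{-1}$ again supplies a removable index. The other alternative is symmetric.

The conditional mean $\alpha_k+\sum_j\beta_{kj}x_j$ has minimum $\alpha_k$ and maximum $1-\alpha'_k$. Hence (iii) says that some sequence of deletions succeeds. Call $S$ *reducible* if it can be emptied by such a sequence. We show by induction on $|S|$ that deleting any removable $k$ from a reducible $S$ leaves a reducible set.

Let $l$ begin a successful sequence, and assume $l\ne k$. By (4), $k$ is removable from $S\setminus l$ and $l$ is removable from $S\setminus k$. By induction, $S\setminus\{k,l\}$ is reducible. Therefore $S\setminus k$ is reducible. ∎

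For a decaying-product matrix, an end index of $S$ is removable whenever (2) holds. This recovers the corresponding result of Jiang et al.

**Corollary 2.4.** *Let $R$ be attractive.*

*(a) For every distribution $F$, there is a vector with all marginals $F$ such that $\operatorname{Corr}(f(X_i),f(X_j))=r_{ij}$ whenever $f(X_i)$ has finite positive variance.*

*(b) If the odds $p_i/q_i$ differ by at most a factor $\kappa$, then $R_\lambda$ is attained with probabilities $p_i$ for $\lambda=\kappa^{-1/2}$.*

*Proof.* For (a), use the coefficients from case (i), and replace the outcomes $0$ and $1$ in Step 3 by a fresh draw from $F$. The induction of Theorem 2.2 applies to $f(X)$.

For (b), choose $p_0$ with $u_0^2=\min_iu_i\cdot\max_iu_i$, and generate $Y$ with common probability $p_0$ and correlation matrix $R$. Given $Y$, draw the $X_j$ independently with probabilities $p_j+\kappa^{-1/4}\sigma_j(Y_j-p_0)/\sigma_0$. These lie in $[0,1]$ because $\kappa^{-1/4}\le u_j/u_0\le\kappa^{1/4}$. ∎

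In the terminology of Koike, Lin and Wang (2023), part (a) says that every attractive matrix is an invariant correlation matrix.

For fair binary variables, the argument also allows negative correlations. Let $\langle M\rangle$ be $M$ with each off-diagonal entry replaced by minus its absolute value. A matrix $R$ is *walk-summable* if $\langle R^{-1}\rangle$ is positive definite (Malioutov, Johnson and Willsky 2006).

**Theorem 2.5.** *Every positive definite walk-summable correlation matrix is attained by a binary vector with all $p_i=1/2$.*

*Proof.* Suppose $\langle M_S\rangle$ is positive definite. Some row $k$ then has a positive sum, so $\sum_j|\beta_{kj}|<1$. With probability $|\beta_{kj}|$, let $X_k$ copy $X_j$ or $1-X_j$ according to the sign of $\beta_{kj}$. Otherwise toss a fair coin. The covariances follow as in Theorem 2.2.

It remains to check that the hypothesis passes to $S\setminus k$. By the triangle inequality, $\langle M_{S\setminus k}\rangle$ is entrywise at least the Schur complement $B$ of $\langle M_S\rangle$ at $k$. Hence, for $x\ne0$,
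$$
x'\langle M_{S\setminus k}\rangle x\ge|x|'\langle M_{S\setminus k}\rangle|x|\ge|x|'B|x|>0 .
$$
∎

### 2.3 A factorization with small loads

The factor in Corollary 2.4(b) tends to zero as the probabilities spread out. To avoid this, we write $R$ as a sum of non-negative rank-one terms and realize each term by a source of shared events. These events use up part of each marginal probability, and we must bound the total used.

For an ordering $\pi$, let $A(k)$ be the set of indices preceding $k$. Put
$$
\delta_k=R^{A(k)}_{kk}\in(0,1],\qquad b_k(j)=R^{A(k)}_{jk}/\delta_k.
$$
The Cholesky decomposition in this order is $R=\sum_k\delta_kb_kb_k'$. Define the *load* on coordinate $j$ by
$$
C_j(\pi)=\sum_k\delta_kb_k(j)\,\sigma_k/\sigma_j .
$$
If $R$ is attractive and (2) holds, then Lemma 2.1(b) and (3) give $0\le C_j(\pi)\le m$. Averaging over suitable orderings does much better.

**Theorem 2.6.** *Let $R$ be attractive and suppose (2) holds. There are $n=\lceil m\log m\rceil$ orderings whose average load on every coordinate is at most*
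$$
T=8(1+\log\Lambda).
$$
*They can be found with an expected number of at most $2n$ Cholesky decompositions.*

*Proof.* *Step 1: one weighted average.* Fix positive weights $w_j$ with sum $1$. We construct a random ordering with
$$
E\sum_jw_jC_j(\pi)\le T_0:=1+\log(1+\Lambda). \tag{5}
$$
Put $v_j=w_j/\sigma_j$ and $a_j=w_j/\sigma_j^2$. Order the indices by independent exponential times $\tau_j$ with rates $a_j$, and let $A_t=\{j:\tau_j\le t\}$.

The weighted load equals $\sum_k\sigma_k(R^{A(k)}v)_k$. Condition on $\tau_k$ in the $k$th term, and use $a_k\sigma_k=v_k$. This gives
$$
E\sum_jw_jC_j(\pi)=\int_0^\infty\sum_kv_k\,E\big[1_{\{k\notin A_t\}}(R^{A_t}v)_k\big]\,dt=\int_0^\infty E\big[v'R^{A_t}v\big]\,dt. \tag{6}
$$

By least squares, $v'R^Av\le(v-z)'R(v-z)$ for every $z$ supported on $A$. We choose $z$ by inverse probability weighting (Horvitz and Thompson 1952):
$$
z_j=0\ \text{ if }a_jt<1/\Lambda,\qquad z_j=\frac{v_j1_{\{j\in A_t\}}}{1-e^{-a_jt}}\ \text{ otherwise}.
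$$
In the second case the variables $v_j-z_j$ are independent, with mean zero and variance $v_j^2/(e^{a_jt}-1)$. Since $r_{jj}=1$,
$$
E\big[v'R^{A_t}v\big]\le\Lambda\sum_{j:\,a_jt<1/\Lambda}v_j^2+\sum_{j:\,a_jt\ge1/\Lambda}\frac{v_j^2}{e^{a_jt}-1}.
$$
Now integrate over $t$ and use $v_j^2/a_j=w_j$. The quantity in (6) is at most
$$
1+\int_{1/\Lambda}^\infty\frac{dx}{e^x-1}=1-\log(1-e^{-1/\Lambda})\le T_0,
$$
where the last step uses $1-e^{-x}\ge x/(1+x)$. This proves (5).

*Step 2: all coordinates together.* We use multiplicative weights (see Arora, Hazan and Kale 2012). Let $D_j$ be the total load on $j$ from the orderings selected so far. Put
$$
\Phi=\sum_je^{D_j/m},\qquad w_j=e^{D_j/m}/\Phi.
$$
Draw orderings as in Step 1 until one has weighted load at most $2T_0$, and select it. By Markov's inequality, this takes at most two draws on average.

Since $0\le C_j(\pi)\le m$ and $e^x\le1+2x$ on $[0,1]$, each selection multiplies $\Phi$ by at most $1+4T_0/m$. After $n$ selections, $e^{D_j/m}\le me^{4nT_0/m}$. Therefore
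$$
D_j/n\le1+4T_0\le5+4\log2+4\log\Lambda\le T .
$$
∎

A *source* $s$ is a pair consisting of a selected ordering and an index $k=k(s)$. Give it the weight $\omega_s=\delta_k/n$ and the vector $b_s=b_k$ from that ordering. Then $\sum_s\omega_s\le m$, and
$$
R=\sum_s\omega_sb_sb_s',\qquad 0\le b_s(j)\le U_{j,k(s)},\qquad \sum_s\omega_sb_s(j)\sigma_{k(s)}\le T\sigma_j. \tag{7}
$$
The middle inequality follows from Lemma 2.1(b) and (2).

### 2.4 Arbitrary marginal probabilities

Call a source *low* if $p_{k(s)}\le1/2$, and *high* otherwise. Let
$$
Q=\sum_{s\text{ low}}\omega_sb_sb_s',
$$
so that $0\le Q_{ij}\le r_{ij}$.

Each low source will produce events that mark several coordinates at once. A conditional probability that is linear in the number of marks would give exactly a multiple of $Q$, but it could exceed one. We therefore cap the count and rescale it to keep the first-order term correct.

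With $\Gamma$ as in (1), set
$$
L=\lfloor1+\log\Gamma\rfloor,\qquad \mu=\frac{L}{16T},\qquad \eta=\frac7{8L},\qquad g(x)=\min\{x,L\}.
$$

> **Algorithm 2.** Generate binary data from the low sources.
>
> **Input:** probabilities $p_1,\dots,p_m$ and sources satisfying (7).
> **Output:** $X_1,\dots,X_m$.
>
> 1. Each low source $s$, with $k=k(s)$, produces a Poisson number of events with mean $\mu\omega_su_k^2$.
> 2. Each of these events marks each coordinate $j$ independently with probability $b_s(j)u_j/u_k$. Let $N_j$ be the total number of marks on $j$.
> 3. Put $h_j=P(N_j<L)$ and $c_j=\eta q_j/h_j$.
> 4. Given the counts, draw the $X_j$ independently with success probabilities $p_j+c_j\{g(N_j)-Eg(N_j)\}$.

**Theorem 2.7.** *All probabilities in Algorithm 2 lie in $[0,1]$, and $EX_j=p_j$. For $i\neq j$,*
$$
\operatorname{Cov}(X_i,X_j)=\lambda_0\sigma_i\sigma_jQ_{ij}+\varepsilon_{ij},\qquad \lambda_0=\frac{49}{1024\,TL},
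$$
*where*
$$
0\le\frac{\varepsilon_{ij}}{\min\{p_ip_j,q_iq_j\}}\le\frac{e}{128\,\Gamma}\times
\begin{cases}r_{ij}^2,&p_i+p_j\le1,\\ 1,&p_i+p_j>1.\end{cases} \tag{8}
$$

*Proof.* The marking probabilities are at most one by (7). For a low source, $u_k=\sigma_k/q_k\le2\sigma_k$. By Poisson thinning, $N_j$ is Poisson with mean
$$
\nu_j=\mu u_j\sum_{s\text{ low}}\omega_sb_s(j)u_{k(s)}\le2\mu Tu_j\sigma_j=Lp_j/8. \tag{9}
$$
Markov's inequality gives $h_j\ge7/8$, so $c_j\le q_j/L$. Thus $c_jg(N_j)\le q_j$ and $c_jEg(N_j)\le c_j\nu_j\le p_j$. Step 4 is therefore valid and gives $EX_j=p_j$.

Fix $i\neq j$. The number of events marking both coordinates is Poisson with mean
$$
J=\mu u_iu_jQ_{ij}\le\min\{\nu_i,\nu_j\}\le L/8 .
$$
For $0\le t\le J$, take independent Poisson variables $V_1,V_2,V_3$ with means $\nu_i-t$, $\nu_j-t$ and $t$. Put
$$
Y=V_1+V_3,\qquad Z=V_2+V_3,\qquad H(t)=E[g(Y)g(Z)].
$$
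Then $\operatorname{Cov}(X_i,X_j)=c_ic_j\{H(J)-H(0)\}$.

For bounded $f$, differentiating the Poisson probabilities gives
$$
\frac{d}{dt}Ef(Y,Z)=E\big[f(Y+1,Z+1)-f(Y+1,Z)-f(Y,Z+1)+f(Y,Z)\big].
$$
Applying this twice, we get
$$
H'(t)=P(Y<L,\,Z<L),\qquad H''(t)=P(Y=Z=L-1).
$$
In particular $H'(0)=h_ih_j$. The first-order term of the covariance is
$$
c_ic_jh_ih_jJ=\eta^2\mu\,q_iq_ju_iu_jQ_{ij}=\lambda_0\sigma_i\sigma_jQ_{ij}.
$$

For the remainder, use (9), $L^L/L!\le e^{L-1}$, $e^2<8$ and $L>\log\Gamma$:
$$
0\le H''(t)\le\frac{(L/8)^{L-1}}{(L-1)!}\le(e/8)^{L-1}\le e^{1-L}\le e/\Gamma .
$$
Taylor's formula now gives
$$
0\le\varepsilon_{ij}\le\frac{q_iq_j}{L^2}\cdot\frac{J^2}{2}\cdot\frac e\Gamma .
$$
If $p_i+p_j\le1$, the minimum in (8) is $p_ip_j$, and
$$
\frac{q_iq_jJ^2}{p_ip_j}=\mu^2Q_{ij}^2\le(L/8)^2r_{ij}^2.
$$
Otherwise the minimum is $q_iq_j$, and $J^2\le(L/8)^2$. This proves (8). ∎

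The denominator in (8) is the size of the most negative covariance that the pair can have. So we can cancel the excess $\varepsilon_{ij}$ by occasionally making disjoint pairs antithetic.

High sources are handled by exchanging $0$ and $1$. That is, run Algorithm 2 with $q_j$ in place of $p_j$, using only the high sources, and return $1-X_j$. This exchange preserves (7). By Theorem 2.7, the resulting covariances are
$$
\lambda_0\sigma_i\sigma_j(r_{ij}-Q_{ij})+\varepsilon'_{ij},
$$
where $\varepsilon'_{ij}$ satisfies (8) with $p$ and $q$ exchanged. Put
$$
x_{ij}=\frac{\varepsilon_{ij}+\varepsilon'_{ij}}{\min\{p_ip_j,q_iq_j\}}.
$$
If all $p_i\ge1/2$, we exchange $0$ and $1$ at the outset and again at the end. This reduces to the case in which all $p_i\le1/2$.

> **Algorithm 3.** Generate binary data with arbitrary marginal probabilities.
>
> **Input:** probabilities $p_1,\dots,p_m$ and an attractive matrix $R$ satisfying (2).
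> **Output:** $X_1,\dots,X_m$.
>
> 1. Construct the sources by Theorem 2.6, and compute the $x_{ij}$.
> 2. Take the pairs $\{i,j\}$ in any order. Give each a set $I_{ij}\subset[0,1)$ of length $x_{ij}$, using the leftmost points not yet given to a pair containing $i$ or $j$.
> 3. Carry out one of the following, each with probability $1/3$.
>    - (a) Run Algorithm 2.
>    - (b) Run its counterpart for the high sources.
>    - (c) Draw a uniform $W$. For each pair with $W\in I_{ij}$, draw a new uniform $V$ and set $X_i=1_{\{V<p_i\}}$ and $X_j=1_{\{V>q_j\}}$. Draw each remaining $X_l$ independently with probability $p_l$.

**Theorem 2.8.** *Let $R$ be attractive and suppose the Prentice constraints (2) hold. Let $\Gamma=\Lambda$ if all $p_i\le1/2$ or all $p_i\ge1/2$, and let $\Gamma=m$ otherwise. Then Algorithm 3 is well defined. Its output has marginal probabilities $p_1,\dots,p_m$ and correlation matrix exactly $R_{\lambda_*}$, where*
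$$
\lambda_*=\frac{49}{3072\,TL}>\frac1{512(1+\log\Lambda)(1+\log\Gamma)} .
$$
*Every $R_\lambda$ with $0\le\lambda\le\lambda_*$ can also be generated with these probabilities.*

*Proof.* We first show that $\sum_{j\ne i}x_{ij}\le1/2$ for every $i$. If all $p_i\le1/2$, there are no high sources, so $\varepsilon'_{ij}=0$. Also
$$
\sum_jr_{ij}^2=(R^2)_{ii}\le\Lambda r_{ii}=\Gamma.
$$
Hence (8) bounds the sum by $e/128$. When $\Gamma=m$, the bounds for $\varepsilon_{ij}$ and $\varepsilon'_{ij}$ give at most $2e/128$.

When the pair $\{i,j\}$ is reached in Step 2, the unavailable points have total length at most $2(1/2-x_{ij})$. There is therefore room for $I_{ij}$.

The pairs selected in Step 3(c) are disjoint. Given $W$, every coordinate has its required marginal. A selected pair has covariance $-\min\{p_ip_j,q_iq_j\}$, and every other pair is independent. So Step 3(c) has covariances $-\varepsilon_{ij}-\varepsilon'_{ij}$.

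The three branches have the same means, so their covariances average:
$$
\operatorname{Cov}(X_i,X_j)=\tfrac13\lambda_0\sigma_i\sigma_j\{Q_{ij}+(r_{ij}-Q_{ij})\}=\lambda_*\sigma_i\sigma_jr_{ij}.
$$
The lower bound on $\lambda_*$ follows from $T=8(1+\log\Lambda)$, $L\le1+\log\Gamma$ and $49\cdot512>3072\cdot8$. For smaller $\lambda$, use the algorithm with probability $\lambda/\lambda_*$ and independent coordinates otherwise. ∎

As an application, consider a conditional autoregression with covariance $\Sigma=(D-\theta B)^{-1}$. Here $B$ is a symmetric non-negative weight matrix with zero diagonal, $D$ is the diagonal matrix of its positive row sums, and $0\le\theta<1$. We have $D-\theta B\succeq(1-\theta)D$ and $\Sigma_{ii}\ge1/D_{ii}$. Hence the correlation matrix has $\Lambda\le1/(1-\theta)$. For probabilities at most $1/2$ that satisfy (2), the guaranteed factor depends on $\theta$ alone, for every graph of every size.

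## 3 Performance

The comparisons in this section are analytic. We report no timing experiments.

### 3.1 Effectiveness

**Some shrinkage is necessary.** Arrange four coordinates in a cycle, with correlation $\sqrt{3/8}$ between neighbours and $1/2$ between opposite coordinates. This matrix is positive definite. Its inverse is negative at neighbours and zero at opposite pairs, so it is attractive.

Take $p_1=p_3=1/9$ and $p_2=p_4=1/4$. Then (2) holds, with equality for neighbours. Any realization would have $\max\{X_1,X_3\}\le X_2X_4$. But the specified moments give
$$
E\max\{X_1,X_3\}=13/81>5/32=EX_2X_4.
$$

**Non-negative correlations are not enough.** Let $X_1,\dots,X_{m-1}$ be uncorrelated with common probability $p$. Let each have correlation $1/m$ with $X_m$, and take $u_m=u_1/m$. The matrix is positive definite, $\Lambda<2$, and (2) holds.

With $N=\sum_{j<m}X_j$, we always have $NX_m\le X_m+N(N-1)/2$. If $R_\lambda$ is attained, taking expectations gives
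$$
(m-1)\lambda p_m(1-p)\le p_m+m^2p^2/2.
$$
As $p\to0$ we have $p_m\sim p/m^2$, so $\lambda\le(1+o(1))/(m-1)$. Theorem 2.8 thus fails by a factor of order $m$ without the condition on partial correlations.

**Conditional linear and product generators.** Let $m$ be even and let all correlations equal $1/m$. Let half of the $u_i$ equal $1$ and half equal $1/m$. Then $\Lambda<2$, and Theorem 2.8 gives a constant $\lambda$.

For $R_\lambda$, each standardized regression coefficient of the last coordinate is at least $\lambda/(2m)$. Removability forces $(m/2)\cdot m\cdot\lambda/(2m)\le1$. So Qaqish's condition in Theorem 2.3(iii) needs $\lambda\le4/m$ in every ordering.

The general-purpose Algorithm 5 of Jiang et al. needs
$$
\prod_{j\ne i}\Big\{1+\frac{\lambda r_{ij}}{u_iu_j}\Big\}\le\frac1{p_i}.
$$
For a rare coordinate this implies $(1+\lambda m)^{m/2-1}\le1+m^2$, so $\lambda=O(m^{-2}\log m)$. Their special method for exchangeable matrices does handle this particular input.

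**Gaussian thresholding.** Let $B$ be the adjacency matrix of the complete bipartite graph $K_{2,3}$. Let $R$ be the correlation matrix of $(I-p^{1/20}B)^{-1}$, and let all probabilities equal $p$. Fix $\lambda>0$ and let $p\to0$.

A pair at graph distance $d$ needs joint success probability $p^{1+d/20+o(1)}$. A thresholded Gaussian pair with fixed correlation $\rho\in(0,1)$ has joint success probability $p^{2/(1+\rho)+o(1)}$, and this probability increases with $\rho$. The latent correlations must therefore tend to $19/21$ for $d=1$ and $9/11$ for $d=2$. At the vector $(3,3,-2,-2,-2)$, the limiting quadratic form is
$$
30+42\cdot\tfrac9{11}-72\cdot\tfrac{19}{21}<0 .
$$
So the Emrich–Piedmonte method fails for every fixed $\lambda>0$ once $p$ is small. Algorithm 1 attains $\lambda=1$.

### 3.2 Computational efficiency

We count real arithmetic, elementary functions and uniform draws at unit cost. Any upper bound for $\Lambda$ may be used in its place. An alias table samples a finite distribution in constant time after linear preprocessing (Walker 1977; Vose 1991).

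In Algorithm 1, each deletion is a rank-one update, so preprocessing takes $O(m^3)$ operations. Each coordinate then needs one table lookup. A vector costs $O(m)$ operations even when $R$ and its inverse are dense.

In Algorithm 3, the orderings and $Q$ take $O(m^4\log m)$ expected operations. The remaining preprocessing fits within the same bound:

- Each $\varepsilon_{ij}$ and $\varepsilon'_{ij}$ is computed from $O(L^3)$ Poisson terms, because $L-g$ has finite support.
- Each set $I_{ij}$ adds at most one new endpoint. Step 2 therefore produces $O(m^2)$ possible matchings, which can be tabulated.
- For each of the $O(m^2\log m)$ sources and each position, we tabulate the law of the next marked coordinate.

With these tables, an event costs a constant plus a constant per mark. The expected number of events is at most $\mu m$. By (9), the expected number of marks is at most $mL/8$. A vector therefore costs $O(m(1+\log\Gamma))$ expected operations.

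## 4 Discussion and conclusions

Non-negative partial correlations give a large class on which the Prentice constraints nearly determine feasibility. With equal probabilities there is no further restriction. With unequal probabilities the remaining gap is at most a product of two logarithms. It is bounded when the largest eigenvalue is bounded and the probabilities lie on one side of $1/2$.

The results have several limitations. Algorithm 3 produces $R_\lambda$, and its constant has not been optimized. It is mainly a feasibility guarantee, so Algorithm 1 should be tried first in practice. The class excludes $K$-dependent matrices with positive adjacent correlations when $m>K+1$, since attractiveness implies $r_{ik}\ge r_{ij}r_{jk}$. Negative correlations are covered only by Theorem 2.5.

We have shown that some shrinkage is needed, but not that either logarithm is needed. We leave open whether a single $\lambda>0$ works for all attractive matrices and all probabilities satisfying the Prentice constraints.
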